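\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title[A short proof of the LAN property]{A short proof of the LAN property for an ergodic Ornstein-Uhlenbeck process with Poisson jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of Tran's theorem on the local asymptotic normality of an Ornstein-Uhlenbeck process with Poisson jumps, sampled at high frequency, with unknown drift, diffusion and intensity parameters. Once the Poisson path is added to the sample, the likelihood is explicit. Rounding the increments recovers the score from the sample alone, and Jensen's inequality and Fatou's lemma then remove the added path. The step size need only satisfy $\Delta_n\to0$ and $n\Delta_n\to\infty$. We also correct one entry of the asymptotic Fisher information matrix.
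\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a Brownian motion and $N$ an independent Poisson process with intensity $\lambda$, both defined on a probability space $(\Omega,\F,\P)$, and let $\{\F_t\}_{t\geq0}$ be the filtration they generate. For a fixed $x_0\in\R$, the Ornstein-Uhlenbeck (O-U) process with Poisson jumps is the solution of
\begin{equation}\label{model}
X_t=x_0-\theta\int_0^tX_r\,dr+\sigma B_t+N_t-\lambda t,
\end{equation}
where $\theta,\sigma,\lambda>0$ are unknown. For $0\leq r\leq t$, variation of constants gives
\begin{equation}\label{solution}
X_t=e^{-\theta(t-r)}X_r+\int_{(r,t]}e^{-\theta(t-y)}\left(\sigma\,dB_y+dN_y-\lambda\,dy\right).
\end{equation}

The process is observed at the times $k\Delta_n$, $0\leq k\leq n$. The resulting models have the local asymptotic normality (LAN) property of Le Cam \cite{LC60} if their log-likelihood ratios, at suitably rescaled parameters, converge in law to those of a Gaussian shift model. This property underlies the convolution and minimax theorems, which bound the asymptotic precision of estimators in terms of the Fisher information matrix (see \cite{Haj72}).

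For ergodic diffusions, the LAN property was proved by Gobet \cite{G02} with Malliavin calculus. Kohatsu-Higa, Nualart and Tran adapted his method to a L\'evy process with Poisson jumps \cite{KNT14} and to the drift of a jump diffusion \cite{KNT17}. Tran \cite{T15} treated the three parameters of \eqref{model} together. That proof represents the derivatives of the transition density by Malliavin calculus and Girsanov's theorem, and controls the remainders by changes of measure and large deviation type estimates. Later, Ogihara and Uehara \cite{OU23} handled general ergodic jump diffusions by approximating the transition density. They require a L\'evy measure with a density, which excludes \eqref{model}, and a condition on the speed at which $\Delta_n$ decreases.

Another approach, studied by Le Cam and Yang \cite{LY88}, is to prove the LAN property for a richer experiment and to show that its score can be recovered from the actual data. Becheri, Drost and Werker \cite{BDW16} used it for jump diffusions, and Ning \cite{N26} and Ning and Shimizu \cite{NS26} for two models of positive diffusions. The last two papers project the score onto the sample and use the orthogonality of the one-step errors to avoid any condition on $n\Delta_n^2$, as we do below. In all three, the richer experiment is the continuous path and the diffusion coefficient is known. That choice is not available here, because path laws with different values of $\sigma$ are mutually singular. Projected scores that include a diffusion parameter appear in Cheng's work \cite{C26} on hidden switching diffusions, under $n\Delta_n^2\to0$.

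Our purpose is to give a short proof of Tran's theorem by this second approach. We add to the sample only the path of $N$. Given $N$, the sample is a Gaussian autoregression, a fact that \cite[Section 6.1]{T15} uses to estimate remainders. The enlarged likelihood is therefore explicit in all three parameters. To recover its score, we estimate the number of jumps in each interval by rounding, a variant of the jump detection by thresholds in \cite{SY06}. To return to the sample, we need only a lower bound on its likelihood ratio, because that ratio has mean one. Jensen's inequality supplies the bound, as it does in the EM algorithm \cite{DLR77}. The transition density of $X$ is never differentiated or estimated, and the only limit theorem we quote is the martingale central limit theorem.

Section 2 states the theorem and compares it with the statement in \cite{T15}. Section 3 computes the enlarged likelihood and collects three lemmas. Section 4 contains the proof, and Section 5 comments on the role of the assumptions.

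\section{Main result}

Fix $(\theta_0,\sigma_0,\lambda_0)\in(0,\infty)^3$. Unless stated otherwise, $X$, $N$, $\P$ and $\E$ refer to this value of the parameter. Let $t_k=k\Delta_n$, where $0<\Delta_n\leq1$ and
\begin{equation}\label{scheme}
\Delta_n\to0,\qquad n\Delta_n\to\infty .
\end{equation}
Since $X_{t_0}=x_0$ is known, the observation is $X^n=(X_{t_1},\ldots,X_{t_n})$. Its density under the parameter $(\theta,\sigma,\lambda)$ is written $p_n(\cdot\,;(\theta,\sigma,\lambda))$. Given $z=(u,v,w)^\ast\in\R^3$, where $\ast$ is the transpose, put
\[
\theta_n:=\theta_0+\frac{u}{\sqrt{n\Delta_n}},\qquad
\sigma_n:=\sigma_0+\frac{v}{\sqrt n},\qquad
\lambda_n:=\lambda_0+\frac{w}{\sqrt{n\Delta_n}} .
\]
We always take $n$ so large that these three numbers are positive.

\begin{theorem}\label{main}
Assume \eqref{scheme}, and let
\[
\Gamma:=\frac1{\sigma_0^2}
\begin{pmatrix}\frac{\sigma_0^2+\lambda_0}{2\theta_0}&0&0\\0&2&0\\0&0&1+\frac{\sigma_0^2}{\lambda_0}\end{pmatrix}.
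\]
There are $\sigma(X^n)$-measurable random vectors $\overline S_n$, converging in law to $\mathcal N(0,\Gamma)$, such that for every $z\in\R^3$,
\begin{equation}\label{lan}
\log\frac{p_n(X^n;(\theta_n,\sigma_n,\lambda_n))}{p_n(X^n;(\theta_0,\sigma_0,\lambda_0))}
=z^\ast\overline S_n-\frac12z^\ast\Gamma z+o_{\P}(1).
\end{equation}
In particular, the left-hand side converges in law to $z^\ast\mathcal N(0,\Gamma)-\frac12z^\ast\Gamma z$. Thus the model is LAN at $(\theta_0,\sigma_0,\lambda_0)$, with rate $(\sqrt{n\Delta_n},\sqrt n,\sqrt{n\Delta_n})$ and asymptotic Fisher information matrix $\Gamma$.
\end{theorem}

\begin{remark}
In \cite[Theorem 2.1]{T15}, the first entry of $\Gamma$ is printed with $\sigma_0^2+1$ in place of $\sigma_0^2+\lambda_0$. There, as here, this entry is $\sigma_0^{-2}$ times the second moment of the invariant law. The difference comes from a slip in evaluating that moment in the proof of \cite[Lemma 4.9]{T15}: the variance of $N_t$ is $\lambda_0t$, so the moment is $(\sigma_0^2+\lambda_0)/(2\theta_0)$. The two matrices agree when $\lambda_0=1$. For $\lambda_0\neq1$, Theorem \ref{main} with $z=(1,0,0)^\ast$ shows that the correction is necessary.
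\end{remark}

\begin{remark}
Besides \eqref{scheme}, a third condition is imposed in \cite{T15}. It is stated as $n\Delta_n^2\to\infty$ in Section 2 of that paper and used as $n\Delta_n^2\to0$ in the proof of its Lemma 4.8. Theorem \ref{main} covers both cases.
\end{remark}

\section{Preliminaries}

We write $\|\cdot\|_p$ for the norm of $L^p(\P)$, and $C$ for constants that do not depend on $n$ or $k$. Sums, products and maxima over $k$ run from $0$ to $n-1$. The dependence on $n$ is often left out of the notation. Define
\begin{gather*}
J_k^\theta:=\int_{(t_k,t_{k+1}]}e^{-\theta(t_{k+1}-t)}dN_t,\qquad
m_k^{\theta,\lambda}(x):=e^{-\theta\Delta_n}x-\lambda\int_0^{\Delta_n}e^{-\theta t}dt+J_k^\theta,\\
s(\theta,\sigma):=\sigma\Big(\int_0^{\Delta_n}e^{-2\theta t}dt\Big)^{1/2}.
\end{gather*}
Both $s_0:=s(\theta_0,\sigma_0)$ and $s_n:=s(\theta_n,\sigma_n)$ are equivalent to $\sigma_0\sqrt{\Delta_n}$ as $n\to\infty$. By \eqref{solution},
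\begin{equation}\label{ar}
X_{t_{k+1}}=m_k^{\theta_0,\lambda_0}(X_{t_k})+s_0\eps_k,\qquad
\eps_k:=\frac{\sigma_0}{s_0}\int_{t_k}^{t_{k+1}}e^{-\theta_0(t_{k+1}-t)}dB_t ,
\end{equation}
and the $\eps_k$ are independent standard normal variables, independent of $N$. Finally, set
\[
\rho:=\frac{s_0}{s_n},\qquad
d_k:=\frac{m_k^{\theta_n,\lambda_n}(X_{t_k})-m_k^{\theta_0,\lambda_0}(X_{t_k})}{s_n}.
\]

\begin{proposition}\label{likelihood}
The random variable
\[
L_n:=\Big(\frac{\lambda_n}{\lambda_0}\Big)^{N_{t_n}}e^{-(\lambda_n-\lambda_0)t_n}
\prod_k\rho\exp\Big\{\frac12\eps_k^2-\frac12(\rho\eps_k-d_k)^2\Big\}
\]
has mean one, and almost surely
\[
\frac{p_n(X^n;(\theta_n,\sigma_n,\lambda_n))}{p_n(X^n;(\theta_0,\sigma_0,\lambda_0))}=\E[L_n\mid X^n].
\]
\end{proposition}

\begin{proof}
Under $(\theta,\sigma,\lambda)$, the law of $(N_t)_{t\leq t_n}$ has density $(\lambda/\lambda_0)^{N_{t_n}}e^{-(\lambda-\lambda_0)t_n}$ with respect to its law under $\lambda_0$. Indeed, $N_{t_n}$ is a Poisson variable, and given $N_{t_n}$ the law of the jump times does not involve $\lambda$. By the analogue of \eqref{ar} for $(\theta,\sigma,\lambda)$, the conditional density of $X^n$ given this path is
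\[
(x_1,\ldots,x_n)\longmapsto\prod_k\frac1{\sqrt{2\pi}\,s(\theta,\sigma)}
\exp\Big\{-\frac{(x_{k+1}-m_k^{\theta,\lambda}(x_k))^2}{2s(\theta,\sigma)^2}\Big\}>0 .
\]
Hence the laws of the pair $(X^n,(N_t)_{t\leq t_n})$ under $(\theta_n,\sigma_n,\lambda_n)$ and $(\theta_0,\sigma_0,\lambda_0)$ are equivalent, with likelihood ratio $L_n$. For every Borel set $A\subset\R^n$ we therefore have
$\int_Ap_n(x;(\theta_n,\sigma_n,\lambda_n))\,dx=\E[L_n\mathbf 1_A(X^n)]$,
which proves both assertions.
\end{proof}

The next lemma will remove this conditional expectation. It is a simple case of the principle of \cite{LY88}; compare \cite[Lemma 4.1]{N26}. We assume an error that is small in $L^1$, which allows a one-sided proof.

\begin{lemma}\label{transfer}
Let $L_n$ be positive random variables with mean one, and let $\G_n\subset\F$ be $\sigma$-fields. Let $Y_n$ be integrable and $\G_n$-measurable, with $\|\log L_n-Y_n\|_1\to0$. If $Y_n$ converges in law to a real random variable $Y$ with $\E[e^Y]=1$, then $\log\E[L_n\mid\G_n]-Y_n\to0$ in probability.
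\end{lemma}

\begin{proof}
Put $Y_n':=\E[\log L_n\mid\G_n]$. Then $\|Y_n'-Y_n\|_1\leq\|\log L_n-Y_n\|_1\to0$, so $Y_n'\to Y$ in law. By Jensen's inequality, $D_n:=\E[L_n\mid\G_n]-e^{Y_n'}\geq0$. By Fatou's lemma for convergence in law,
\[
\limsup_n\E[D_n]=1-\liminf_n\E[e^{Y_n'}]\leq1-\E[e^Y]=0 .
\]
Thus $D_n\to0$ in probability. Since the sequence $e^{-Y_n'}$ is tight, $\log\E[L_n\mid\G_n]-Y_n'=\log(1+D_ne^{-Y_n'})$ tends to $0$ in probability.
\end{proof}

Only two ergodic averages are needed, and both can be computed directly.

\begin{lemma}\label{ergodic}
Let $\kappa:=(\sigma_0^2+\lambda_0)/(2\theta_0)$. Then $\sup_{t\geq0}\E[X_t^4]<\infty$, and
\[
\frac1n\sum_kX_{t_k}\to0,\qquad\frac1n\sum_kX_{t_k}^2\to\kappa\qquad\text{in }L^2 .
\]
\end{lemma}

\begin{proof}
The integral in \eqref{solution} is centered and independent of $\F_r$. Its variance is $\kappa(1-e^{-2\theta_0(t-r)})$ and its fourth cumulant is $\lambda_0\int_0^{t-r}e^{-4\theta_0y}dy$. Its fourth moment is thus at most $3\kappa^2+\lambda_0/(4\theta_0)$, and taking $r=0$ gives the first assertion. For $f_1(x)=x$ and $f_2(x)=x^2-\kappa$, the same facts give
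\[
\E[f_j(X_t)\mid\F_r]=e^{-j\theta_0(t-r)}f_j(X_r),\qquad j=1,2 .
\]
Hence $|\E[f_j(X_r)f_j(X_t)]|\leq Ce^{-\theta_0(t-r)}$, and
\[
\Big\|\frac1n\sum_kf_j(X_{t_k})\Big\|_2^2\leq\frac Cn\sum_{i\geq0}e^{-\theta_0i\Delta_n}\leq\frac C{n\Delta_n}\to0 .\qedhere
\]
\end{proof}

Last, we recall the martingale central limit theorem, with Lyapunov's condition in place of the weaker Lindeberg condition.

\begin{lemma}\label{clt}\textnormal{\cite[Theorem 35.12]{B95}}
For each $n$, let $\zeta_{k,n}$, $0\leq k<n$, be square integrable and $\F_{t_{k+1}}$-measurable, with $\E[\zeta_{k,n}\mid\F_{t_k}]=0$. Suppose that $\sum_k\E[\zeta_{k,n}^2\mid\F_{t_k}]$ converges in probability to a constant $c>0$ and that $\sum_k\E[\zeta_{k,n}^4]\to0$. Then $\sum_k\zeta_{k,n}\to\mathcal N(0,c)$ in law.
\end{lemma}

\section{Proof of Theorem \ref{main}}

We first expand $\log L_n$ in terms of a score $S_n$. We then show that the unobserved part of $S_n$ is negligible, and conclude with Lemmas \ref{clt} and \ref{transfer}.

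Let $\nu_k:=N_{t_{k+1}}-N_{t_k}$. As $\nu_k$ is Poisson with mean $\lambda_0\Delta_n$, we have $\E[\nu_k^p]\leq C\Delta_n$ for $1\leq p\leq8$. Define
\[
V_k:=\begin{pmatrix}\eps_k\\\eps_k^2-1\\(\nu_k-\lambda_0\Delta_n)/\sqrt{\Delta_n}\end{pmatrix},\qquad
A_k:=\begin{pmatrix}-X_{t_k}/\sigma_0&0&0\\0&1/\sigma_0&0\\-1/\sigma_0&0&1/\lambda_0\end{pmatrix},
\]
and
\[
S_n:=\frac1{\sqrt n}\sum_kA_kV_k,\qquad\overline S_n:=\E[S_n\mid X^n].
\]
With $g_k:=-(uX_{t_k}+w)/\sigma_0$, this means that
\begin{equation}\label{score}
z^\ast S_n=\frac1{\sqrt n}\sum_kg_k\eps_k+\frac v{\sigma_0\sqrt n}\sum_k(\eps_k^2-1)+\frac w{\lambda_0\sqrt{t_n}}(N_{t_n}-\lambda_0t_n).
\end{equation}
By Lemma \ref{ergodic}, $\|g_k\|_4\leq C$ and
\begin{equation}\label{info}
\frac1n\sum_kg_k^2+\frac{2v^2}{\sigma_0^2}+\frac{w^2}{\lambda_0}
\longrightarrow\frac{u^2\kappa+w^2}{\sigma_0^2}+\frac{2v^2}{\sigma_0^2}+\frac{w^2}{\lambda_0}=z^\ast\Gamma z\qquad\text{in }L^2 .
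\end{equation}

\subsection{Expansion of the enlarged log-likelihood ratio}

\begin{lemma}\label{expansion}
We have $\big\|\log L_n-z^\ast S_n+\frac12z^\ast\Gamma z\big\|_1\to0$.
\end{lemma}

\begin{proof}
Let $\psi(x):=\log x-x+1$, so that $\psi(x)\sim-\frac12(x-1)^2$ as $x\to1$. Expanding the square in $L_n$ gives the identity
\begin{equation}\label{exact}
\begin{split}
\log L_n={}&\Big[\rho\sum_kd_k\eps_k-\frac12\sum_kd_k^2\Big]
+\Big[\frac{1-\rho^2}2\sum_k(\eps_k^2-1)+\frac n2\psi(\rho^2)\Big]\\
&+\Big[(N_{t_n}-\lambda_0t_n)\log\frac{\lambda_n}{\lambda_0}+\lambda_0t_n\psi\Big(\frac{\lambda_n}{\lambda_0}\Big)\Big].
\end{split}
\end{equation}

We first estimate $\rho$ and $d_k$. Put $h:=\sqrt{\Delta_n/n}$. Then $(\theta_n-\theta_0)\Delta_n=uh$, $(\lambda_n-\lambda_0)\Delta_n=wh$, and $e^{-\theta_nt}=e^{-\theta_0t}(1+O(h))$ uniformly in $t\in[0,\Delta_n]$. Since $h=o(n^{-1/2})$,
\begin{equation}\label{rho}
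\rho^2=\frac{\sigma_0^2}{\sigma_n^2}(1+O(h))=1-\frac{2v/\sigma_0+o(1)}{\sqrt n}.
\end{equation}
The three terms of $s_nd_k$ are controlled by
\begin{gather*}
e^{-\theta_n\Delta_n}-e^{-\theta_0\Delta_n}=-uh+o(h),\qquad
\int_0^{\Delta_n}(\lambda_ne^{-\theta_nt}-\lambda_0e^{-\theta_0t})\,dt=wh+o(h),\\
|J_k^{\theta_n}-J_k^{\theta_0}|\leq Ch\nu_k .
\end{gather*}
As $\sqrt n/s_n\sim1/(\sigma_0h)$, $\|X_{t_k}\|_2\leq C$ and $\|\nu_k\|_2\leq C\sqrt{\Delta_n}$, it follows that
\begin{equation}\label{dk}
\max_k\|\sqrt n\,d_k-g_k\|_2\to0 .
\end{equation}

Consider the first bracket in \eqref{exact}. Both $d_k$ and $g_k$ are functions of $(N,\eps_0,\ldots,\eps_{k-1})$, which is independent of $\eps_k$. By orthogonality in the first line below and the Cauchy-Schwarz inequality in the second, \eqref{rho} and \eqref{dk} give
\begin{align*}
\Big\|\rho\sum_kd_k\eps_k-\frac1{\sqrt n}\sum_kg_k\eps_k\Big\|_2^2&=\frac1n\sum_k\|\rho\sqrt n\,d_k-g_k\|_2^2\to0,\\
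\Big\|\sum_kd_k^2-\frac1n\sum_kg_k^2\Big\|_1&\leq\frac1n\sum_k\|\sqrt n\,d_k-g_k\|_2\,\|\sqrt n\,d_k+g_k\|_2\to0 .
\end{align*}
For the other two brackets, note that $n^{-1/2}\sum_k(\eps_k^2-1)$ and $t_n^{-1/2}(N_{t_n}-\lambda_0t_n)$ have second moments $2$ and $\lambda_0$. By \eqref{rho} and $\lambda_n/\lambda_0=1+w/(\lambda_0\sqrt{t_n})$, these brackets are equal to
\[
\frac v{\sigma_0\sqrt n}\sum_k(\eps_k^2-1)-\frac{v^2}{\sigma_0^2}
\qquad\text{and}\qquad
\frac w{\lambda_0\sqrt{t_n}}(N_{t_n}-\lambda_0t_n)-\frac{w^2}{2\lambda_0},
\]
up to errors that tend to $0$ in $L^2$. Adding the three brackets and using \eqref{score} and \eqref{info} proves the lemma.
\end{proof}

\subsection{Negligible contribution of the unobserved jumps}

\begin{lemma}\label{recover}
We have $\|S_n-\overline S_n\|_2^2\leq C\Delta_n$.
\end{lemma}

\begin{proof}
Write $J_k:=J_k^{\theta_0}$. By \eqref{ar},
\[
Z_k:=X_{t_{k+1}}-e^{-\theta_0\Delta_n}X_{t_k}+\lambda_0\int_0^{\Delta_n}e^{-\theta_0t}dt=J_k+s_0\eps_k .
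\]
The first expression shows that $(Z_0,\ldots,Z_{n-1})$ and $X^n$ generate the same $\sigma$-field. The second shows that the pair $(V_k,Z_k)$ depends only on the increments of $B$ and $N$ on $[t_k,t_{k+1}]$. These pairs are therefore independent, so $\E[V_k\mid X^n]=\E[V_k\mid Z_k]$. Since $A_k$ is a function of $X^n$,
\[
S_n-\overline S_n=\frac1{\sqrt n}\sum_kA_kR_k,\qquad R_k:=V_k-\E[V_k\mid Z_k].
\]
Here $R_k$ is centered, $\F_{t_{k+1}}$-measurable and independent of $\F_{t_k}$, while $A_k$ is $\F_{t_k}$-measurable and bounded in $L^2$. The summands are thus orthogonal, and
$\|S_n-\overline S_n\|_2^2\leq C\max_k\|R_k\|_2^2$.
Conditional expectation is the best approximation in $L^2$, so it remains to find a function $\widehat V_k$ of $Z_k$ with $\|\widehat V_k-V_k\|_2\leq C\sqrt{\Delta_n}$.

Let $\widehat V_k$ be obtained from $V_k$ by replacing $\nu_k$ and $\eps_k$ with
\[
\widehat\nu_k:=\lfloor Z_k+\tfrac12\rfloor,\qquad\widehat\eps_k:=(Z_k-\widehat\nu_k)/s_0 .
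\]
From $0\leq\nu_k-J_k\leq\theta_0\Delta_n\nu_k$ we get $\|J_k-\nu_k\|_8\leq C\Delta_n$, and hence $\|Z_k-\nu_k\|_8\leq C\sqrt{\Delta_n}$. If $|Z_k-\nu_k|<\frac12$, then $\widehat\nu_k=\nu_k$. Otherwise, $|\widehat\nu_k-\nu_k|\leq|Z_k-\nu_k|+\frac12\leq4|Z_k-\nu_k|^2$. Consequently,
\[
\|\widehat\nu_k-\nu_k\|_4\leq4\|Z_k-\nu_k\|_8^2\leq C\Delta_n,\qquad
\|\widehat\eps_k-\eps_k\|_4=\frac{\|J_k-\widehat\nu_k\|_4}{s_0}\leq C\sqrt{\Delta_n},
\]
and $\|\widehat\eps_k^{\,2}-\eps_k^2\|_2\leq\|\widehat\eps_k-\eps_k\|_4\|\widehat\eps_k+\eps_k\|_4\leq C\sqrt{\Delta_n}$. These three bounds give $\|\widehat V_k-V_k\|_2\leq C\sqrt{\Delta_n}$.
\end{proof}

\subsection{Main contribution: LAN property}

\begin{lemma}\label{normal}
The vectors $S_n$ converge in law to $\mathcal N(0,\Gamma)$.
\end{lemma}

\begin{proof}
Fix $z\neq0$ and put $\zeta_{k,n}:=n^{-1/2}z^\ast A_kV_k$, where $z^\ast A_k=(g_k,v/\sigma_0,w/\lambda_0)$. The vector $V_k$ is centered and independent of $\F_{t_k}$, its covariance matrix is $\operatorname{diag}(1,2,\lambda_0)$, and $\E[|V_k|^4]\leq C/\Delta_n$. Hence $\E[\zeta_{k,n}\mid\F_{t_k}]=0$, the sum $\sum_k\E[\zeta_{k,n}^2\mid\F_{t_k}]$ is the left-hand side of \eqref{info}, and $\sum_k\E[\zeta_{k,n}^4]\leq C/(n\Delta_n)\to0$. Lemma \ref{clt} shows that $z^\ast S_n\to\mathcal N(0,z^\ast\Gamma z)$ in law. As $z$ is arbitrary, the lemma follows.
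\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{recover} and \ref{normal}, $\overline S_n\to\mathcal N(0,\Gamma)$ in law. So $Y_n:=z^\ast\overline S_n-\frac12z^\ast\Gamma z$ converges in law to a normal variable $Y$ with mean $-\frac12z^\ast\Gamma z$ and variance $z^\ast\Gamma z$, for which $\E[e^Y]=1$. By Lemmas \ref{expansion} and \ref{recover}, $\|\log L_n-Y_n\|_1\to0$. Lemma \ref{transfer} with $\G_n=\sigma(X^n)$ now gives $\log\E[L_n\mid X^n]=Y_n+o_\P(1)$. By Proposition \ref{likelihood}, this is \eqref{lan}.
\end{proof}

\section{Conclusion}

The proof shows that, to first order, the sample is as informative as the sample together with all the jump times. It also explains why the behaviour of $n\Delta_n^2$ plays no role. The rounding errors $\widehat V_k-V_k$ need not be centered, but they are never summed. They serve only to bound the errors $R_k$, which are exactly centered and so add up orthogonally. Two features of \eqref{model} keep the argument short: the equation is linear, which makes the sample Gaussian given $N$, and the jumps have a known size, which allows rounding. Models without these features would need substitutes for Proposition \ref{likelihood} and Lemma \ref{recover}.

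\end{document}
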